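# Almost-Sure Averaging for Convex Constant-Gain Algorithms: The Sharp Rate and the Infinite Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursion**

$$h_{k+1}^\epsilon=\Pi\big(h_k^\epsilon-\epsilon\nabla\ell_k(h_k^\epsilon)\big),$$

**which includes the projected LMS and sign algorithms, is compared with its averaged version $g_k^\epsilon$ on one data record and for all gains $\epsilon$ at once. The losses $\ell_k$ are convex on a closed convex subset of a Hilbert space. Their fluctuations are martingale differences up to a telescoping term, and the Lipschitz constants involved have bounded mean square on time average. No smoothness, stationarity or excitation is assumed. We show that for all $\gamma,\zeta>0$**

$$\max_{k\le\gamma\epsilon^{-\zeta}}|h_k^\epsilon-g_k^\epsilon|=O\big((\epsilon^{2-\zeta}\log\epsilon^{-1})^{1/2}\big)\quad\text{a.s. as }\epsilon\to0 .$$

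**Along dyadic gains the logarithm improves to an iterated logarithm. Over all gains it does not: for $\zeta=1$ the displayed order is attained in $\mathbb R^3$, with i.i.d. additive Gaussian noise, by a strongly convex loss whose gradient is Hölder of any prescribed order less than one.**

**When the constraint set is bounded, we also prove an averaging theorem on the infinite horizon. Almost surely, for all $\epsilon,\delta\in(0,1]$, the long-run loss per step at gain $\epsilon$ lies between those of the averaged recursion at gains $e^{\delta}\epsilon$ and $e^{-\delta}\epsilon$, up to $O(\epsilon/\delta)$. In the worst case this order is exact, and the change of gain cannot be omitted.**

***Index Terms*—Adaptive filtering, almost-sure bounds, method of averaging, exceptional gains, tracking.**

## I. Introduction

An adaptive filter is run on a single data record, and its gain is often chosen after that record has been seen. One therefore wants statements which hold with probability one for all gains together. The basic example is the LMS algorithm

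$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\psi_{k+1}-Y_k^Th_k^\epsilon). \tag{1.1}$$

Let $g_k^\epsilon$ be the recursion obtained on replacing $Y_kY_k^T$ and $Y_k\psi_{k+1}$ by their means. Kouritzin [15] supplemented the weak convergence theory of Kushner and Shwartz [18] with almost-sure bounds on $|h_k^\epsilon-g_k^\epsilon|$ for $k\le\gamma\epsilon^{-\zeta}$, $0<\zeta\le1$. He conjectured that the true order is

$$(\epsilon^{2-\zeta}\log\log\epsilon^{-1})^{1/2}. \tag{1.2}$$

Laws of the iterated logarithm of this type were later proved for linear recursions [13], [16] and for differential equations with smooth right-hand sides [17]. More recently, Wang et al. [21] coupled the steady states of a contractive recursion across all gains and obtained the almost-sure bound $O(\epsilon^{1/2}\log\epsilon^{-1})$.

This theory has two limitations. First, it needs a Lipschitz update. That excludes the sign algorithm, quantile tracking and hinge-loss classification, where $h_k^\epsilon$ is not even continuous in $\epsilon$. For such updates one has weak convergence to a differential inclusion [5], and stability and proximity bounds for one gain at a time [1], [4].

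Second, a constant gain is used in order to track indefinitely, but approximation results on the infinite horizon rely on exponential stability [11], [19]. Without it, the available results are upper bounds in terms of the variation of the target [12], [22]. They do not identify the loss incurred on a given problem.

In this paper we address both limitations. Of the structure of (1.1) we keep only the positive semi-definiteness of $Y_kY_k^T$, that is, convexity. We study

$$h_{k+1}^\epsilon=\Pi\big(h_k^\epsilon-\epsilon\nabla\ell_k(h_k^\epsilon)\big),\qquad g_{k+1}^\epsilon=\Pi\big(g_k^\epsilon-\epsilon\nabla\bar\ell_k(g_k^\epsilon)\big), \tag{1.3}$$

where $\ell_k$ is a random convex loss, $\bar\ell_k$ is its nonrandom average, and $\Pi$ is the projection onto a closed convex set $K$. Under the moment and dependence conditions of Section II we reach two conclusions.

1. Averaging of the weights holds almost surely, in any dimension, for every $\zeta<2$. The rate is (1.2) with $\log$ in place of $\log\log$. For $\zeta=1$ this is best possible, because random exceptional gains can destroy the law of the iterated logarithm even for i.i.d. data.
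2. If $K$ is bounded, averaging of the loss holds on the entire time axis with no stability assumption, provided that the gain of the averaged recursion is changed slightly. In the worst case this change is necessary.

To our knowledge both conclusions are new. The positive parts rest on an elementary inequality between runs with *different* gains (Lemma A.1). Comparing two step sizes by monotonicity is a classical device in nonlinear semigroup theory [7], [14], and the equal-gain calculation follows [1], [4]. For linear losses the dependence of the loss on the gain is explicit [20]. Dependent data are handled by martingale approximation [10].

Section II states the conditions and results, and Section III gives the proofs. Section IV discusses their scope. Four supporting lemmas are collected in the Appendix.

## II. Main Results

Let $K$ be a closed convex subset of a real separable Hilbert space, possibly the whole space. Both recursions in (1.3) start from a nonrandom $h_0\in K$. Let $\{\mathcal F_k\}$ be a filtration. All random functions on $K$ are jointly measurable, $\ell_k$ and $\nabla\ell_k$ are $\mathcal F_{k+1}$-measurable, and $\bar\ell_k$ and $\nabla\bar\ell_k$ are nonrandom. Additive constants do not affect (1.3), so we normalize $\ell_k(h_0)=\bar\ell_k(h_0)=0$. We use the following conditions.

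**(C0)** For all $x,y\in K$, $\ell_k(y)\ge\ell_k(x)+\langle\nabla\ell_k(x),y-x\rangle$, and likewise for $\bar\ell_k$. Thus $\nabla$ denotes any measurable choice of subgradient.

**(C1)** On $K$,

$$\ell_k-\bar\ell_k=M_k+U_k-U_{k+1}, \tag{2.1}$$

where $U_k$ is $\mathcal F_k$-measurable, $E[M_k(x)\mid\mathcal F_k]=0$ for each $x$, and $M_k(h_0)=U_k(h_0)=0$.

**(C2)** There are $\mathcal F_{k+1}$-measurable $G_k$ with $EG_k^2<\infty$ which bound $|\nabla\ell_k|$ and $|\nabla\bar\ell_k|$ on $K$, as well as the Lipschitz constants of $M_k$, $U_k$ and $U_{k+1}$.

For integers $0\le p<q$ put

$$V_{p,q}\triangleq\sum_{k=p}^{q-1}\big(1+G_k^2+E[G_k^2\mid\mathcal F_k]\big),\qquad V_n\triangleq V_{0,n}. \tag{2.2}$$

The last condition is needed only for the asymptotic statements.

**(C3)** $\limsup_{n\to\infty}V_n/n\le\Gamma^2$ a.s., for a constant $\Gamma$.

We write $\operatorname{LL}(x)\triangleq\log\log(16+x)$, which is at least one for $x\ge0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

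**Proposition 2.1:** Assume (C0)–(C2), and let $\tau\ge0$. On an event of probability at least $1-e^{-\tau}$, the following hold for all $n\ge1$.

(i) For every $0<\epsilon\le1$,

$$\max_{k\le n}|h_k^\epsilon-g_k^\epsilon|\le C\epsilon\big[V_n\big(\tau+\log V_n+\operatorname{LL}(\epsilon^{-1})\big)\big]^{1/2}. \tag{2.3}$$

(ii) For $\epsilon\in\{1,\frac12,\frac14,\dots\}$, (2.3) holds with $\operatorname{LL}(V_n)$ in place of $\log V_n$.

If (C3) also holds, then almost surely, for all $\gamma,\zeta>0$,

$$\limsup_{\epsilon\to0}\frac{\max_{k\le\gamma\epsilon^{-\zeta}}|h_k^\epsilon-g_k^\epsilon|}{(\epsilon^{2-\zeta}\log\epsilon^{-1})^{1/2}}\le C\Gamma\sqrt{\gamma\zeta}. \tag{2.4}$$

Under (C3), part (ii) gives the order (1.2) along dyadic gains. One might therefore suspect that the logarithm in (2.4) is an artifact of the proof. The next result shows that it is not.

**Proposition 2.2:** Let $0<\alpha<1$, let $K$ be the ball of radius 2 about the origin of $\mathbb R^3$, and let $h_0=(1,0,0)$. There is a strongly convex $F$, with $\nabla F$ Hölder of order $\alpha$ on $K$, which has the following property. If $\xi_k$ are i.i.d. standard Gaussian vectors and

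$$\nabla\ell_k=\nabla F+\xi_k,\qquad\nabla\bar\ell_k=\nabla F,$$

then (C0)–(C3) hold and, for a constant $c_\alpha>0$,

$$\limsup_{\epsilon\to0}\frac{\max_{k\le\epsilon^{-1}}|h_k^\epsilon-g_k^\epsilon|}{(\epsilon\log\epsilon^{-1})^{1/2}}\ge c_\alpha\quad\text{a.s.} \tag{2.5}$$

*Remark 2.1:* The restriction $\alpha<1$ is exact. If $\nabla F$ is Lipschitz, the Bellman–Gronwall inequality bounds the deviation, for small $\epsilon$, by a multiple of $\epsilon\max_{n\le1/\epsilon}|\sum_{k<n}\xi_k|$. The classical law of the iterated logarithm then gives (1.2).

We now turn to the infinite horizon, where the weights cannot be compared. For example, take $K=[-1,1]$ and $\ell_k(x)=\pm x$ with independent fair signs. Then $g^\epsilon$ is constant, while $h^\epsilon$ crosses $K$ in about $\epsilon^{-2}$ steps. We compare instead the accumulated losses

$$L_{p,q}(\epsilon)\triangleq\sum_{k=p}^{q-1}\ell_k(h_k^\epsilon),\qquad\bar L_{p,q}(\epsilon)\triangleq\sum_{k=p}^{q-1}\bar\ell_k(g_k^\epsilon),$$

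and write $L_n\triangleq L_{0,n}$ and $\bar L_n\triangleq\bar L_{0,n}$.

**Proposition 2.3:** Assume (C0)–(C2), suppose that $K$ has diameter $D\in(0,\infty)$, and let $\tau\ge0$. On an event of probability at least $1-e^{-\tau}$, for all $0\le p<q$ and all $\epsilon,\delta\in(0,1]$,

$$\bar L_{p,q}(e^{\delta}\epsilon)-R\le L_{p,q}(\epsilon)\le\bar L_{p,q}(e^{-\delta}\epsilon)+R, \tag{2.6}$$

where

$$R\triangleq\frac C\delta\left[\epsilon V_{p,q}+\frac{D^2}{\epsilon}\Big(\tau+\log\frac{p+2}{\delta}+\operatorname{LL}(\epsilon^{-1})\Big)\right]. \tag{2.7}$$

The second term in (2.7) does not depend on the length of the window. Nothing is assumed about how quickly $\bar\ell_k$ or its minimizers vary.

**Corollary 2.4:** Assume (C0)–(C3) and let $K$ be as in Proposition 2.3. Then the following hold almost surely.

(i) For all $\epsilon,\delta\in(0,1]$,

$$\limsup_{n\to\infty}\frac1n\max\big\{L_n(\epsilon)-\bar L_n(e^{-\delta}\epsilon),\ \bar L_n(e^{\delta}\epsilon)-L_n(\epsilon)\big\}\le C\Gamma^2\frac\epsilon\delta.$$

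(ii) For all $0<\epsilon_0\le e^{-1}$,

$$\limsup_{n\to\infty}\int_{\epsilon_0}^{e\epsilon_0}\frac{|L_n(\epsilon)-\bar L_n(\epsilon)|}{n}\,\frac{d\epsilon}{\epsilon}\le C(1+D)\Gamma^2\epsilon_0^{1/2}.$$

By (ii), the change of gain is unnecessary on average over gains. At a particular gain it may be indispensable.

**Proposition 2.5:** There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\delta\le c_0$ and $0<\epsilon\le c_0\delta$. Then there are independent losses on a disc of radius 3 in $\mathbb R^2$, depending on $\epsilon$ and $\delta$, which satisfy (C0)–(C3) with $G_k=5$ and $\bar\ell_k=E\ell_k$, and for which almost surely

$$\liminf_{n\to\infty}\frac{L_n(\epsilon)-\bar L_n(\mu)}n\ge c_1\frac\epsilon\delta\quad\text{for all }\mu\in[e^{-\delta}\epsilon,e^\delta\epsilon]. \tag{2.8}$$

Thus the order $\epsilon/\delta$ in Corollary 2.4 (i) is exact. Taking $\delta=\epsilon/c_0$ and $\mu=\epsilon$ shows more. However small the gain, there are data for which the averaged recursion at the same gain misjudges the long-run loss by a fixed amount.

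We close this section by illustrating the conditions.

*Example 2.1:* If the $\ell_k$ are independent and $\bar\ell_k=E\ell_k$, then (C1) holds with $U_k=0$. For the sign algorithm, $\ell_k(x)$ is $|\psi_{k+1}-Y_k^Tx|$ up to a constant, and one may take $G_k=|Y_k|+E|Y_k|$. Proposition 2.1 then applies without any projection.

*Example 2.2:* For dependent data put

$$U_k\triangleq\sum_{j\ge k}E[\ell_j-\bar\ell_j\mid\mathcal F_k],$$

and define $M_k$ by (2.1). This gives (C1) whenever the Lipschitz constants of the summands are summable in $L^2$. In particular, (C0)–(C3) hold if $\bar\ell_k=E\ell_k$, the losses are convex with uniformly bounded subgradients, and the data are $\phi$-mixing with summable coefficients. The losses may vary with $k$ arbitrarily.

*Example 2.3:* The linear algorithms of [15] correspond to $\ell_k(x)=\frac12x^TA_kx-b_k^Tx$, up to a constant, with $A_k$ positive semi-definite. Let $K\subset\mathbb R^d$ be bounded. Example 2.2 applies if $A_k$ and $b_k$ are square integrable and the conditional expectations of $A_j-EA_j$ and $b_j-Eb_j$ given $\mathcal F_k$ are summable in $L^2$. For stationary ergodic data, (C3) then follows from the ergodic theorem. The matrices $EA_k$ may be singular.

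If $\zeta<2$ and the unprojected averaged recursion stays in a fixed ball over the time frame, then (2.4) also holds without projection. Indeed, by (2.4), projection onto a larger ball is inactive for all small $\epsilon$.

## III. Proofs of the Main Results

By a *run* with gain $\eta$ we mean either $h^\eta$, with losses $\ell_k$, or $g^\eta$, with losses $\bar\ell_k$. For a run $z$ we put

$$S_{p,q}(z)\triangleq\sum_{k=p}^{q-1}(\ell_k-\bar\ell_k)(z_k).$$

Each $z_k$ is $\mathcal F_k$-measurable and square integrable. Approximating $z_k$ by countably valued variables and using (C2), we see that $E[M_k(z_k)\mid\mathcal F_k]=0$.

**Proof of Proposition 2.1:**

*Step 1: One gain.* Fix $\epsilon>0$, $v\ge1$ and $t\ge1$. Put $\Delta_n\triangleq\max_{k\le n}|h_k^\epsilon-g_k^\epsilon|$ and $X_k\triangleq M_k(g_k^\epsilon)-M_k(h_k^\epsilon)$, so that $|X_k|\le G_k\Delta_k$. Lemma A.1 with equal gains, followed by Lemma A.2, gives

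$$\begin{aligned}\tfrac12|h_n^\epsilon-g_n^\epsilon|^2&\le\epsilon\big[S_{0,n}(g^\epsilon)-S_{0,n}(h^\epsilon)\big]+2\epsilon^2V_n\\&\le\epsilon\sum_{k<n}X_k+\epsilon G_{n-1}\Delta_n+4\epsilon^2V_n.\end{aligned}$$

Apply Lemma A.3 with $\lambda=1/(2\epsilon v)$. With probability at least $1-e^{-t}$, for all $n$ with $V_n\le v$,

$$\tfrac12|h_n^\epsilon-g_n^\epsilon|^2\le\tfrac14\Delta_n^2+\epsilon\sqrt v\,\Delta_n+6\epsilon^2vt.$$

The right side is nondecreasing in $n$, so the left side may be replaced by $\frac12\Delta_n^2$. Solving the quadratic inequality yields

$$\Delta_n\le8\epsilon\sqrt{vt}\quad\text{whenever }V_n\le v. \tag{3.1}$$

*Step 2: Neighboring gains.* Let $x$ and $y$ be runs with the same losses and with gains $\eta$ and $\mu$, where $0\le\eta-\mu\le\eta/v$. Suppose that $V_n\le v$, and put $\Delta\triangleq\max_{k\le n}|x_k-y_k|$. The losses are $G_k$-Lipschitz and $\sum_{k<n}G_k\le v$. Hence Lemma A.1 gives $\frac12\Delta^2\le\eta\Delta+2\eta^2v$, and so

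$$\max_{k\le n}|x_k-y_k|\le4\eta\sqrt v. \tag{3.2}$$

This holds on every data record. It replaces continuity in the gain.

*Step 3: All gains.* For integers $i,j\ge0$, apply (3.1) with $v=2^j$ to each of the gains $2^{-i-1}(1+s2^{-j})$, $s=1,\dots,2^j$, taking

$$t=t_{i,j}\triangleq\tau+\log\big(2^j(i+2)^2(j+2)^2\big).$$

The failure probabilities sum to less than $\frac12e^{-\tau}$.

Given $n$ and $\epsilon$, let $j$ be least with $2^j\ge V_n$, and choose $i$ with $2^{-i-1}<\epsilon\le2^{-i}$. One of the listed gains $\eta$ satisfies $\epsilon\le\eta\le2\epsilon$ and $\eta-\epsilon\le\eta/v$. Use (3.1) at $\eta$, and use (3.2) for the pairs $(h^\eta,h^\epsilon)$ and $(g^\eta,g^\epsilon)$. This gives

$$\max_{k\le n}|h_k^\epsilon-g_k^\epsilon|\le16\eta\,(2^jt_{i,j})^{1/2},$$

which implies (i).

For (ii), apply (3.1) only to the gains $2^{-i}$, with $v=2^j$ and with the factor $2^j$ omitted from $t_{i,j}$. These failure probabilities also sum to less than $\frac12e^{-\tau}$. Finally, almost every record satisfies (i) for some integer $\tau$, and (2.4) follows from (C3). □

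**Proof of Proposition 2.2:** We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $x=(s,v)$. The averaged trajectory will move along the axis $v=0$. Around this axis we place narrow valleys which twist rapidly. A run follows the twist at a speed proportional to its gain, and so it accumulates a Fourier coefficient of the noise whose frequency is set by the gain.

*Step 1: The function.* Fix an integer $\beta\ge4$ with $\beta(1-\alpha)\ge3$. Starting from a large integer $m_1$, define

$$N_j\triangleq m_j^{4\beta},\qquad m_{j+1}\triangleq N_j.$$

Let $W_j$ be the function of Lemma A.4 with $m=m_j$, $r=m_j^{-\beta}$ and $\kappa=1/N_j$. Put

$$F(x)\triangleq\tfrac12|x|^2+\sum_{j\ge1}W_j(x).$$

By Lemma A.4 (a), the $\alpha$-Hölder seminorm of $\nabla W_j$ is at most $C(m_j^{2-\beta})^{1-\alpha}(m_j^2)^\alpha\le C/m_j$. Hence $\nabla F$ is $\alpha$-Hölder on $K$. By the same lemma, $F-\frac14|x|^2$ is convex if $m_1$ is large. Conditions (C0)–(C3) hold with $U_k=0$ and $G_k=C+|\xi_k|$. Each $W_j$ vanishes near the axis, so

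$$g_k^\epsilon=((1-\epsilon)^k,0).$$

*Step 2: The gains.* Fix $j$, and write $m=m_j$ and $N=N_j$. For each integer $\nu\in[m/(4\pi),m/(2\pi)]$ define $\epsilon=\epsilon_\nu$ by

$$\omega\triangleq-m\log(1-\epsilon)=2\pi\nu/N.$$

There are at least $m/13$ such gains, and all lie in $[1/(3N),1/N]$. Let $\xi'_k\in\mathbb C$ be the $v$-component of $\xi_k$. Put

$$\Delta\triangleq\max_{k\le N}|h_k^\epsilon-g_k^\epsilon|,\qquad Z\triangleq\epsilon\sum_{k<N}e^{-ik\omega}\xi'_k.$$

We claim that

$$\Delta\le N^{-1/3}\quad\text{implies}\quad\big|\operatorname{Re}Z+m^{-1}\operatorname{Im}Z\big|\le C(\Delta+N^{-1}). \tag{3.3}$$

*Step 3: Proof of (3.3).* Suppose that $\Delta\le N^{-1/3}$, and write $h_k^\epsilon=(s_k,v_k)$. For $k\le N$ these points are interior to $K$, so the projection is inactive. Moreover $s_k\in[\frac14,2]$, $|v_k|\le m^{-\beta}$ and $m^3\Delta\le1$.

For $l<j$, the function $W_l$ vanishes where $|v|\le N_l^{-5/4}$, and this radius exceeds $N^{-1/3}$. The gradients of the $W_l$ with $l>j$ sum to $O(1/N)$. To $W_j$ we apply Lemma A.4 (c), noting that $|-m\log s_k-k\omega|\le Cm\Delta$. Replacing the angle by $k\omega$ changes the gradient by $O(m^3\Delta^2)=O(\Delta)$. The term $\frac12|x|^2$ contributes $v_k=O(\Delta)$. Hence, for $k<N$,

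$$v_{k+1}=v_k-i\epsilon m^2e^{ik\omega}\operatorname{Im}(e^{-ik\omega}v_k)-\epsilon\xi'_k+O\big(\epsilon(\Delta+N^{-1})\big).$$

Put $w_k\triangleq e^{-ik\omega}v_k$. Since $\epsilon m^2\le1$, we have $e^{i\omega}=1+i\epsilon m+O(\epsilon)$. Therefore

$$w_{k+1}-w_k+i\epsilon m\,w_{k+1}+i\epsilon m^2\operatorname{Im}w_k=-\epsilon e^{-ik\omega}\xi'_k+O\big(\epsilon(\Delta+N^{-1})\big).$$

Sum over $k<N$, and write $\epsilon\sum_{k<N}w_k=A+iB$ with $A$ and $B$ real. Using $w_0=0$, $|w_N|\le\Delta$ and $\epsilon N\le1$, we obtain

$$-mB+i(mA+m^2B)=-Z+O(\Delta+N^{-1}).$$

Add $1/m$ times the imaginary part to the real part. The terms in $B$ cancel, leaving

$$A=-\operatorname{Re}Z-m^{-1}\operatorname{Im}Z+O(\Delta+N^{-1}).$$

Since $|A|\le\Delta$, this proves (3.3).

*Step 4: The largest coefficient.* The discrete Fourier transform is unitary. Hence, as $\nu$ varies, the variables

$$X_\nu\triangleq\frac{\operatorname{Re}Z+m^{-1}\operatorname{Im}Z}{\epsilon_\nu\sqrt N}$$

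are independent centered Gaussians of variance at least one. For large $m$, each exceeds $\sqrt{\log m}$ with probability at least $m^{-2/3}$. The probability that none does is at most $\exp(-m^{1/3}/13)$.

By the Borel–Cantelli lemma and (3.3), almost surely, for every large $j$ one of the gains $\epsilon_\nu$ satisfies

$$\Delta\ge\min\big\{N^{-1/3},\ c(N^{-1}\log m)^{1/2}-N^{-1}\big\}.$$

Since $\log m=(\log N)/(4\beta)$ and $N\le\epsilon_\nu^{-1}\le3N$, (2.5) follows. □

**Proof of Proposition 2.3:** We abbreviate $V\triangleq V_{p,q}$.

*Step 1: The noise along countably many runs.* Fix $\eta>0$, $p\ge0$ and $t\ge1$, and let $z$ be $h^\eta$ or $g^\eta$. Then $|M_k(z_k)|\le DG_k$ and

$$|U_p(z_p)|+|U_q(z_q)|\le2D\sqrt V\le\eta V+D^2/\eta.$$

Apply Lemma A.3 to $\pm M_k(z_k)$ with $\lambda=\eta/D^2$, and then use Lemma A.2. With probability at least $1-4e^{-t}$, both runs satisfy

$$|S_{p,q}(z)|\le3\eta V+2D^2t/\eta\quad\text{for all }q>p. \tag{3.4}$$

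For $j\ge2$ let $\mathcal E_j\triangleq\{\exp(s2^{-j}):s\in\mathbb Z\}$. For all $i,p\ge0$, impose (3.4) on the $2^j$ gains in $\mathcal E_j\cap(e^{-i},e^{1-i}]$, with

$$t=\tau+\log\big(4^{j+1}(i+2)^2(p+2)^2\big). \tag{3.5}$$

The failure probabilities sum to less than $e^{-\tau}$. The rest of the proof is deterministic.

*Step 2: Comparing two runs.* Let $x$ and $y$ be runs with losses $f_k$ and $\tilde f_k$ and with gains $\eta>\mu$. With all sums taken over $p\le k<q$, put $J\triangleq\sum f_k(x_k)$ and $\tilde J\triangleq\sum\tilde f_k(y_k)$. The sum in (A.1) equals

$$(\eta-\mu)(J-\tilde J)-\eta\sum(f_k-\tilde f_k)(y_k)+\mu\sum(f_k-\tilde f_k)(x_k).$$

Dividing (A.1) by $\eta$ therefore gives

$$\Big(1-\frac\mu\eta\Big)(J-\tilde J)\le\frac{D^2}{2\eta}+2\eta V+\Big|\sum(f_k-\tilde f_k)(x_k)\Big|+\Big|\sum(f_k-\tilde f_k)(y_k)\Big|. \tag{3.6}$$

If the two runs have the same losses, the last two terms vanish, whatever the gains. Otherwise these terms are $|S_{p,q}(x)|$ and $|S_{p,q}(y)|$.

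*Step 3: A chain of three comparisons.* Given $\epsilon$ and $\delta$, choose $j$ so that $\sigma\triangleq2^{-j}\in(\delta/8,\delta/4]$. Choose $\eta\in\mathcal E_j$ with $e^{-2\sigma}\epsilon<\eta\le e^{-\sigma}\epsilon$, and put $\mu\triangleq e^{-\sigma}\eta\in\mathcal E_j$. Apply (3.6) to the pairs

$$(h^\epsilon,h^\eta),\qquad(h^\eta,g^\mu),\qquad(g^\mu,g^{e^{-\delta}\epsilon}).$$

In each pair the ratio of the gains is at least $e^\sigma$, so the factor on the left of (3.6) is at least $\delta/16$. All the gains are within a factor $e$ of $\epsilon$. Only the middle pair has noise terms, and (3.4) applies to both of them. The corresponding values of (3.5) are at most

$$\tau+C\Big[\log\frac{p+2}\delta+\operatorname{LL}(\epsilon^{-1})\Big].$$

Adding the three resulting bounds on $J-\tilde J$ proves the right inequality in (2.6).

For the left inequality, choose $\mu\in\mathcal E_j$ with $e^\sigma\epsilon\le\mu<e^{2\sigma}\epsilon$, and put $\eta\triangleq e^\sigma\mu$. Argue in the same way with the pairs $(g^{e^\delta\epsilon},g^\eta)$, $(g^\eta,h^\mu)$ and $(h^\mu,h^\epsilon)$. □

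**Proof of Corollary 2.4:** Almost every record satisfies (2.6) for some integer $\tau$. Part (i) follows on taking $p=0$, dividing by $n$ and using (C3).

By (3.6), $\bar L_n(\epsilon)$ also satisfies the two bounds in (2.6). Hence

$$|L_n(\epsilon)-\bar L_n(\epsilon)|\le\bar L_n(e^{-\delta}\epsilon)-\bar L_n(e^\delta\epsilon)+2R.$$

Integrate with respect to $\log\epsilon$. The first two terms cancel except on two intervals of length $2\delta$, and any two values of $\bar L_n$ differ by at most $DV_n$. These terms therefore contribute at most $2\delta DV_n$. Taking $\delta=\epsilon_0^{1/2}$ gives (ii). □

**Proof of Proposition 2.5:** Let $K=\{x\in\mathbb C:|x|\le3\}$, $h_0=1$ and $\omega\triangleq(1-2\delta)\epsilon$. Let $\xi_k$ be independent fair signs. Writing $e^{ik\omega}x=a+ib$, define

$$\bar\ell_k(x)\triangleq3|a-1|+\phi(b),\qquad\ell_k(x)\triangleq\bar\ell_k(x)-\xi_kb,\qquad\phi(b)\triangleq|b|+2(b-1)^+.$$

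We take $\phi'$ to be the right derivative. The subgradients have norm at most 5. We may ignore the normalization at $h_0$, since it changes $L_n-\bar L_n$ by $\sum_{k<n}\xi_k\sin k\omega$, which is $o(n)$ a.s.

Consider either $h^\epsilon$, with $\mu=\epsilon$, or $g^\mu$, with $\xi_k$ replaced by zero. Let $a_k+ib_k$ be $e^{ik\omega}$ times its $k$th iterate. While the iterate has modulus at most 2, the projection is inactive and

$$\begin{aligned}a_{k+1}-a_k&=-\omega b_k-3\mu\operatorname{sgn}(a_k-1)+O(\epsilon^2),\\b_{k+1}-b_k&=\omega a_k-\mu\big(\phi'(b_k)-\xi_k\big)+O(\epsilon^2).\end{aligned}$$

We check by induction that, if $c_0$ is small,

$$|a_k-1|\le5\epsilon,\qquad-3\epsilon\le b_k\le1+3\epsilon. \tag{3.7}$$

In this region the increment of $a_k$ has modulus at most $5\epsilon$, and it points toward 1 when $a_k\ne1$. Since $\epsilon\le c_0\delta$, we also have

$$b_{k+1}-b_k=(1-2\delta)\epsilon-\mu\big(\phi'(b_k)-\xi_k\big)+e_k,\qquad|e_k|\le\tfrac12\delta\epsilon. \tag{3.8}$$

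This increment lies in $(0,3\epsilon)$ if $b_k<0$, in $(-3\epsilon,3\epsilon)$ if $0\le b_k<1$, and in $(-4\epsilon,0)$ if $b_k\ge1$. Thus (3.7) is preserved.

For $g^\mu$ we have $\mu\ge(1-\delta)\epsilon$, so (3.8) is negative whenever $b_k\ge0$. Hence $|b_k|\le3\epsilon$ for all $k$, and

$$\bar L_n(\mu)\le18\epsilon n. \tag{3.9}$$

For $h^\epsilon$, (3.8) gives

$$b_{k+1}-b_k\ge\epsilon(\xi_k-3\delta)\quad\text{whenever }b_k<1. \tag{3.10}$$

Put $T\triangleq\lceil\delta^{-2}\rceil$, so that $6\delta T\le7\sqrt T$, and divide time into blocks of length $2T$. Call a block *good* if the partial sums of the $\xi_k$, counted from its start, have modulus at most $20\sqrt T$ throughout and are at least $10\sqrt T$ on its second half. The blocks are i.i.d. By Donsker's theorem, once $c_0$ is small, each is good with probability at least an absolute constant $\pi_0>0$.

Let $k$ lie in the second half of a good block. If $b_l<1$ at all earlier times $l$ of the block, then (3.7) and (3.10) give

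$$b_k\ge-3\epsilon+3\epsilon\sqrt T\ge\epsilon/\delta.$$

Otherwise, apply (3.10) after the last time $l<k$ at which $b_l\ge1$. For small $c_0$ this gives

$$b_k\ge1-4\epsilon-47\epsilon\sqrt T\ge\epsilon/\delta.$$

The losses $\bar\ell_k$ are nonnegative, and $n^{-1}\sum_{k<n}\xi_kb_k\to0$ a.s. because the summands are bounded martingale differences. The strong law of large numbers for the blocks now yields

$$\liminf_{n\to\infty}\frac{L_n(\epsilon)}n\ge\frac{\pi_0\epsilon}{2\delta}\quad\text{a.s.}$$

Together with (3.9), this proves (2.8) with $c_1=\pi_0/4$, provided that $c_0\le\pi_0/72$. □

## IV. Discussion

Propositions 2.1 and 2.2 show that a statement about all gains can differ from the corresponding statement about dyadic gains. In Proposition 2.2 the order (1.2) holds along dyadic gains, yet almost every record has its own sequence of gains along which it fails. Varying the gain scans the periodogram of the noise, and the maximum of a periodogram grows logarithmically [2].

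Exceptional parameter values are known in fully coupled averaging, where expanding fast dynamics can prevent almost-sure convergence altogether [3]. In Proposition 2.2 the noise does not depend on the state and the averaged flow is contracting. Convergence survives, and only its rate changes.

Proposition 2.3 identifies a form of averaging which persists after the two trajectories have separated. By (3.6), a run with a slightly larger gain cannot accumulate much more loss than a run with a smaller gain, even when only one of them sees the noise. This ordering does the work usually done by exponential stability. In particular, a gain chosen from the data, by any rule, still obeys (2.6).

Some limits of these results should be noted. For the LMS algorithm with $\zeta\le1$, the linear theory [13], [16] is sharper than (2.4) when its hypotheses hold. We have shown that (2.4) is sharp only for $\zeta=1$, and we do not know whether Proposition 2.2 has an analogue in $\mathbb R^2$. Proposition 2.3 requires a bounded constraint set. Finally, we do not know whether (C1) can be replaced by moment bounds on partial sums alone, as in [15].

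## Appendix: Technical Results

The first two lemmas are pathwise, and they hold under (C0)–(C2).

**Lemma A.1:** Let $x$ and $y$ be runs with losses $f_k$ and $\tilde f_k$ and with gains $\eta\ge\mu>0$. Then, for $p<q$,

$$\tfrac12|x_q-y_q|^2+\sum_{k=p}^{q-1}\Big\{\eta\big[f_k(x_k)-f_k(y_k)\big]-\mu\big[\tilde f_k(x_k)-\tilde f_k(y_k)\big]\Big\}\le\tfrac12|x_p-y_p|^2+2\eta^2V_{p,q}. \tag{A.1}$$

*Proof:* Put $u=\nabla f_k(x_k)$ and $\tilde u=\nabla\tilde f_k(y_k)$. Since $\Pi$ is nonexpansive and $|\eta u-\mu\tilde u|\le2\eta G_k$,

$$\tfrac12|x_{k+1}-y_{k+1}|^2\le\tfrac12|x_k-y_k|^2-\langle\eta u-\mu\tilde u,x_k-y_k\rangle+2\eta^2G_k^2.$$

By (C0), $\langle u,x_k-y_k\rangle\ge f_k(x_k)-f_k(y_k)$ and $\langle\tilde u,x_k-y_k\rangle\le\tilde f_k(x_k)-\tilde f_k(y_k)$. Substitute these bounds and sum over $k$. □

**Lemma A.2:** If $z$ is a run with gain $\eta$, then

$$\Big|S_{p,q}(z)-\sum_{k=p}^{q-1}M_k(z_k)-U_p(z_p)+U_q(z_q)\Big|\le\eta V_{p,q}.$$

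*Proof:* By (2.1), the expression inside the modulus equals $\sum_{k=p}^{q-1}[U_{k+1}(z_{k+1})-U_{k+1}(z_k)]$. The function $U_{k+1}$ is $G_k$-Lipschitz, and $|z_{k+1}-z_k|\le\eta G_k$. □

The next inequality is of a known type (see [6], [8], [9]). We include its short proof.

**Lemma A.3:** Let $X_k$ be integrable and $\mathcal F_{k+1}$-measurable, with $E[X_k\mid\mathcal F_k]=0$ and $E[X_k^2\mid\mathcal F_k]<\infty$ a.s. Fix $p\ge0$ and $\lambda,t>0$. With probability at least $1-e^{-t}$,

$$\sum_{k=p}^{q-1}X_k\le\frac\lambda2\sum_{k=p}^{q-1}\big(X_k^2+E[X_k^2\mid\mathcal F_k]\big)+\frac t\lambda\quad\text{for all }q>p.$$

*Proof:* The function $\log(1+u+u^2/2)-u+u^2/2$ vanishes at zero. Its derivative is $u(2+u+u^2)/(2+2u+u^2)$, which has the sign of $u$. Hence $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$. It follows that

$$\exp\sum_{k=p}^{q-1}\Big\{\lambda X_k-\frac{\lambda^2}2\big(X_k^2+E[X_k^2\mid\mathcal F_k]\big)\Big\}$$

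is a nonnegative supermartingale starting at one. It ever exceeds $e^t$ with probability at most $e^{-t}$. □

The last lemma constructs the twisted valleys used for Proposition 2.2. Gradients with respect to a complex variable are written as complex numbers.

**Lemma A.4:** Let $m\ge1$, $0<r\le m^{-4}$ and $0<\kappa\le1$. There is a continuously differentiable function $W(s,v)$ on $\mathbb R\times\mathbb C$ such that:

(a) $|\nabla W|\le Cm^2r$, the gradient $\nabla W$ is $Cm^2$-Lipschitz, and $W+Cm^{-1}(s^2+|v|^2)$ is convex;

(b) $W(s,v)=0$ if $|v|\le\kappa r$;

(c) if $\frac14\le s\le2$, $|v|\le r$ and $\varphi=-m\log s$, then

$$\big|\nabla_vW(s,v)-im^2e^{i\varphi}\operatorname{Im}(e^{-i\varphi}v)\big|\le m^2r\kappa.$$

*Proof:* Fix three smooth functions:

- a cutoff $\chi$, equal to one on $[0,2]$ and to zero on $[3,\infty)$;
- a convex function $\rho$, which vanishes on $[0,1]$, has $\rho',\rho''>0$ on $[2,3]$, and is eventually affine;
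- a compactly supported function $\theta$, equal to $-\log s$ on $[\frac14,2]$.

Put

$$P(w)\triangleq\tfrac12\chi(|w|)\big[(|\operatorname{Im}w|-\kappa)^+\big]^2+A_0\,\rho(|w|).$$

The first term has a Lipschitz gradient, uniformly in $\kappa$. Its Hessian is positive semi-definite almost everywhere outside the annulus $2\le|w|\le3$. The function $\rho(|w|)$ is convex, and its Hessian is uniformly positive definite on that annulus. Hence $P$ is convex for a sufficiently large absolute constant $A_0$.

Define

$$Q(\varphi,w)\triangleq P(e^{-i\varphi}w),\qquad W(s,v)\triangleq m^2r^2\,Q\big(m\theta(s),v/r\big).$$

The function $Q$ is periodic in $\varphi$ and does not depend on $\varphi$ when $|w|\ge3$. Its gradient is therefore bounded and Lipschitz, with absolute constants. We have

$$\nabla_vW=m^2r\,\nabla_wQ,\qquad\partial_sW=m^3r^2\,\theta'(s)\,\partial_\varphi Q.$$

These formulas give the first two assertions of (a). They also show that $\partial_sW$ has Lipschitz constant at most $Cm^3r\le C/m$. Since $W$ is convex in $v$, its Hessian is at least $-(C/m)I$ almost everywhere. This completes (a).

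Part (b) holds because $P(w)=0$ for $|w|\le\kappa$. For (c), note that $|\nabla P(w)-i\operatorname{Im}w|\le\kappa$ when $|w|\le1$, and that $\nabla_vW=m^2re^{i\varphi}\nabla P(e^{-i\varphi}v/r)$. □
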